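# A critical window of tail indices for adaptively weighted kernel regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptively weighted kernel regression combines the squared loss with finitely many quantile losses, using weights that minimise an estimated variance. At a fixed point it is known to tolerate errors with infinite variance. We ask whether the fitted curve as a whole is equally robust. We consider i.i.d. errors with a symmetric, continuous, positive density, symmetric weights, a uniformly consistent pilot fit, and a bandwidth of order $n^{-\gamma}$, $\gamma<1/3$, that does not oversmooth. For every finite $r$ we expand the $L_r$ error on an interior interval, with no moment or tail condition. If the errors have Pareto-type tails of index $\alpha$ and an explicit sign condition keeps the squared loss active, the usual $L_r$ rate is lost exactly when $|1/\alpha-1/2|<\gamma(1/2-1/r)$. The local linear fit with $\gamma=1/5$ then loses its uniform rate for $5/3<\alpha<5/2$, but keeps it for both lighter and heavier tails. We find the limit law inside this window. We also determine, up to a constant factor, how many residuals must be clipped to restore the usual rate for all error densities of the above type.

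**Keywords:** nonparametric regression; composite quantile; heavy tails; self-normalisation; uniform convergence

## 1. Introduction

Suppose that we observe $n$ independent copies $(X_i,Y_i)$ of
$$Y=m(X)+\epsilon, \tag{1}$$
where $m$ is smooth and $\epsilon$ is symmetric and independent of the real covariate $X$.

Local least squares (LS) is sensitive to large errors, while a single local quantile can be inefficient. Kai, Li, and Zou (2010) therefore combined several quantile losses. Building on Bradic, Fan, and Wang (2011), Zheng, Gallagher, and Kulasekera (2013) added the squared loss and estimated the optimal weights. They showed that the LS part is negligible at a fixed point when $\epsilon$ has infinite variance and lies in a stable domain of attraction. Their simulations report small integrated squared errors.

Other results on estimated losses also concern a fixed point or a finite-dimensional parameter. Chichignoud and Lederer (2014) need no moments, but select among losses with bounded derivative. Young, Shah, and Samworth (2026) adapt pointwise to general conditional error laws with finite variance. Feng, Kao, Xu, and Samworth (2024) find the best convex loss in linear regression. For fixed smoothers, Hall (1984) expands the integrated squared error and Mukerjee (1993) studies infinite-variance errors. The uniform representation of Kong, Linton, and Xia (2010) requires a fixed score with more than two moments.

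In this paper we ask whether the adaptive weights protect the whole curve. A fixed point does not see the largest errors in the sample, but the curve does. Let the tail index be $\alpha$ and the bandwidth $h$. The largest error has order $n^{1/\alpha}$, so an LS weight $\hat w_0$ turns it into a spike of height about $\hat w_0n^{1/\alpha}/(nh)$. When $\alpha<2$, the same error inflates the estimated variance and forces $\hat w_0$ down to order $n^{1-2/\alpha}$ or less. The spikes are therefore highest at $\alpha=2$.

Our results make this precise.

1. Theorem 3.1 splits the $L_r$ error into a Gaussian term and a spike term for every symmetric, continuous, positive error density. For $r\le2$ there is no spike term, so integrated squared error cannot reveal the problem. Under our bandwidth and pilot conditions, the theorem also removes the domain-of-attraction assumption from the pointwise result.
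2. Theorem 3.2 gives the window of tail indices in which the spikes dominate, with the exact rate and limit law, when the squared loss is active.
3. Theorem 3.3 shows that clipping of order $1/h$ residuals is necessary and sufficient to remove the spike term for all such densities. For the uniform rate, the threshold is $(\log n)/h$.

That the largest jumps govern the maxima of heavy-tailed moving sums is familiar (Mikosch and Račkauskas 2010). So is truncating the squared loss at a growing level (Sun, Zhou, and Fan 2020). To our knowledge, the general expansion, the two-sided window and the clipping thresholds are new.

## 2. The estimator and its clipped version

Fix $p,q\ge1$. Let $f$ and $F$ be the density and distribution function of $\epsilon$. For $1\le k\le q$ put $\tau_k=k/(q+1)$, $\xi_k=F^{-1}(\tau_k)$ and $f_k=f(\xi_k)$. The scores of the $q+1$ losses are
$$\psi_0(t)=t,\qquad \psi_k(t)=\{\tau_k-1(t\le\xi_k)\}/f_k .$$
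Their covariances, possibly infinite, are
$$\Sigma_{00}=E\epsilon^2,\qquad \Sigma_{0k}=-\frac{E[\epsilon1(\epsilon\le\xi_k)]}{f_k},\qquad \Sigma_{kl}=\frac{\tau_k\wedge\tau_l-\tau_k\tau_l}{f_kf_l}.$$

Let $\mathcal W$ be the set of probability vectors $(w_0,\dots,w_q)$ with $w_k=w_{q+1-k}$ for $k\ge1$. Let $w^*$ minimise $E(\sum_kw_k\psi_k(\epsilon))^2$ over $\mathcal W$, with minimum $V$. Let $v$ be the minimiser subject to $w_0=0$, with minimum $V_0$. Both are unique, and $w^*=v$ if $E\epsilon^2=\infty$. Define
$$\lambda=V_0-\sum_{k=1}^qv_k\Sigma_{0k}, \tag{2}$$
with $\lambda=-\infty$ if $E|\epsilon|=\infty$. We call the squared loss *active* if $\lambda>0$. For finite variance this is equivalent to $w_0^*>0$ (Lemma A.1).

Take a pilot fit $\tilde m$ with residuals $\tilde\epsilon_i$, their sample quantiles $\tilde\xi_k$, and estimates $\tilde f_k$ of $f_k$. Form $\tilde\Sigma$ by replacing $\epsilon,\xi_k,f_k$ with these quantities and expectations with sample means. Let $\hat w$ minimise $w^{\mathrm T}\tilde\Sigma w$ over $\mathcal W$.

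For an integer $\ell\ge0$, let $\tilde T$ be the $(\ell+1)$th largest $|\tilde\epsilon_i|$, and set
$$Y_i^\circ=\tilde m(X_i)+\operatorname{sgn}(\tilde\epsilon_i)\min(|\tilde\epsilon_i|,\tilde T).$$
Write $u_i=(X_i-x)/h$, $z(u)=(1,u,\dots,u^p)^{\mathrm T}$, $z_i=z(u_i)$ and $\rho_\tau(t)=t\{\tau-1(t\le0)\}$. Minimise
$$\sum_{i=1}^nK(u_i)\Big[\frac{\hat w_0}2(Y_i^\circ-z_i^{\mathrm T}\theta_0)^2+\sum_{k=1}^q\frac{\hat w_k}{\tilde f_k}\rho_{\tau_k}(Y_i-z_i^{\mathrm T}\theta_k)\Big] \tag{3}$$
over vectors $\theta_0,\dots,\theta_q$ that differ only in their first coordinates. The estimate $\hat m(x)$ is the first coordinate of $\sum_k\hat w_k\hat\theta_k$.

For $\ell=0$ we have $Y_i^\circ=Y_i$. This is the estimator of Zheng et al. (2013), with $w_0=\sigma\beta_0$ and $w_k=\beta_kf(q_{\tau_k})/2$ in their notation. We impose symmetry on the weights explicitly. This does not change $V$, and it ensures that $\sum_{k\ge1}\hat w_k\xi_k=0$, so that the quantile intercepts are correctly centred.

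## 3. Asymptotic properties

### 3.1. Regularity conditions

Let $I$ be a compact interval and $N=nh$. The following conditions are assumed throughout.

- **(A)** $m$ has $p+1$ continuous derivatives near $I$.
- **(B)** $f$ is symmetric, continuous and positive.
- **(C)** $X$ has a density $g$ that is continuous and positive near $I$.
- **(D)** $K$ is a symmetric Lipschitz probability density that vanishes outside $[-1,1]$.
- **(E)** $h=h_0n^{-\gamma}$ with $1/(2p+3)\le\gamma<1/3$, and $\ell=\ell_n=O(\sqrt N)$.
- **(F)** $D_n=\max_i|\tilde m(X_i)-m(X_i)|\to0$ and $\tilde f_k\to f_k$ in probability.

Condition (F) needs no moments. Suppose, for instance, that $X$ is supported on a compact interval on which $g$ is bounded away from zero and $m$ is Lipschitz. Then a moving median and a residual histogram with bin width $1/\log n$ satisfy (F) for every $f$ in (B).

Let $S=\int zz^{\mathrm T}K$, and let $K_*(u)=[S^{-1}z(u)]_1K(u)$ be the equivalent kernel. Put $\nu=\int K_*^2$ and
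$$B(x)=\Big(\lim_n\sqrt Nh^{p+1}\Big)\frac{m^{(p+1)}(x)}{(p+1)!}\int u^{p+1}K_*(u)\,du .$$
Norms of functions of $x$ are taken over $I$. For $1\le r<\infty$, we say that $\hat m$ has the *$L_r$ oracle property* if
$$N^{r/2}\|\hat m-m\|_r^r\xrightarrow{p}C_r:=\int_IE\big|B(x)+\sqrt{\nu V/g(x)}\,Z\big|^r\,dx,$$
where $Z$ is standard normal. We say that $\hat m$ has the *usual uniform rate* if $\|\hat m-m\|_\infty=O_p(\sqrt{(\log n)/N})$.

### 3.2. Errors with arbitrary tails

Let $T$ be the $(\ell+1)$th largest $|\epsilon_i|$. Put $e_i=\operatorname{sgn}(\epsilon_i)\min(|\epsilon_i|,T)$ and $\sigma_n^2=n^{-1}\sum_i\epsilon_i^2$. Without clipping, $e_i=\epsilon_i$.

**Theorem 3.1.** *Assume (A)–(F).*

*(a) For each $x\in I$, $\sqrt N\{\hat m(x)-m(x)\}$ converges in law to the normal distribution with mean $B(x)$ and variance $\nu V/g(x)$. The $L_r$ oracle property holds for $1\le r\le2$.*

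*(b) For $2<r<\infty$, with $A_n=\hat w_0^rhN^{-r/2}\sum_i|e_i|^r$,*
$$N^{r/2}\|\hat m-m\|_r^r=C_r+\|K_*\|_r^r\,\frac{\hat w_0^rh}{N^{r/2}}\sum_{X_i\in I}\Big|\frac{e_i}{g(X_i)}\Big|^r+o_p(1+A_n). \tag{4}$$
*Moreover, $\|\hat m-m\|_r=o_p(h^{1/r-1}n^{-1/2})$.*

*(c) If $\lambda<0$, then $P(\hat w_0=0)\to1$. In this case $\hat m$ has every $L_r$ oracle property and the usual uniform rate.*

For an active squared loss, the expansion yields an exact criterion.

**Corollary 3.1.** *Assume (A)–(F), $\lambda>0$ and $2<r<\infty$. The $L_r$ oracle property holds if and only if*
$$A_n':=hN^{-r/2}\sigma_n^{-2r}\sum_i|e_i|^r\xrightarrow{p}0 .$$
*If also $E\epsilon^2<\infty$ and $\ell=0$, this is equivalent to $t^{\alpha_+}P(|\epsilon|>t)\to0$ as $t\to\infty$, where $1/\alpha_+=1/2-\gamma(1/2-1/r)$.*

### 3.3. Errors with Pareto-type tails

Suppose that
$$P(|\epsilon|>t)\sim c_0t^{-\alpha}\qquad(t\to\infty). \tag{5}$$
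For $2<r\le\infty$ define
$$\Delta=\gamma\Big(\frac12-\frac1r\Big)-\Big|\frac1\alpha-\frac12\Big|,\qquad \varrho_n=\begin{cases}N^{-1/2}h^{1/r-1/2}n^{-|1/\alpha-1/2|},&\alpha\ne2,\\ N^{-1/2}h^{1/r-1/2}/\log n,&\alpha=2.\end{cases}$$
Thus $\sqrt N\varrho_n$ has order $n^\Delta$, divided by $\log n$ when $\alpha=2$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$. Let $X_1',X_2',\dots$ be independent copies of $X$, independent of that process.

**Theorem 3.2.** *Assume (A)–(F), (5), $\lambda>0$ and $\ell=0$.*

*(a) Let $2<r<\infty$. If $\Delta<0$, the $L_r$ oracle property holds. If $\Delta=0$ it fails, but $\|\hat m-m\|_r=O_p(N^{-1/2})$. For $r=\infty$ and $\Delta\le0$, the usual uniform rate holds.*

*(b) If $2<r\le\infty$ and $\Delta>0$, then*
$$\frac{\|\hat m-m\|_r}{\varrho_n}\xrightarrow{L}\|K_*\|_r\,\Lambda\,\Big(\sum_{j:X_j'\in I}\frac{\Gamma_j^{-r/\alpha}}{g(X_j')^r}\Big)^{1/r}. \tag{6}$$
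*For $r=\infty$ the last factor is $\max_{j:X_j'\in I}\Gamma_j^{-1/\alpha}/g(X_j')$. Here*
$$\Lambda=\begin{cases}w_0^*c_0^{1/\alpha},&\alpha>2,\\ \lambda c_0^{-1/2},&\alpha=2,\\ \lambda c_0^{-1/\alpha}\big/\sum_{j\ge1}\Gamma_j^{-2/\alpha},&\alpha<2.\end{cases}$$
*The limit is almost surely positive and finite.*

**Remark 3.1.** For finite $r>2$, Theorem 3.1(b) shows that no density in (B) is worse than the case $\alpha=2$ by more than a logarithmic factor. For $\alpha>2$ the proof uses only $\hat w\to w^*$, so knowing the optimal weights would not help.

### 3.4. How many residuals must be clipped

**Theorem 3.3.** *Assume (A) and (C)–(E), and suppose that (F) holds for every $f$ satisfying (B).*

*(a) Let $2<r<\infty$. The $L_r$ oracle property holds for every such $f$ if and only if $\liminf_n\ell_nh>0$.*

*(b) The usual uniform rate holds for every such $f$ if and only if $\liminf_n\ell_nh/\log n>0$.*

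*If either condition fails, the corresponding rate fails for some $f$ with finite variance.*

The choice $\ell=\lceil(\log n)/h\rceil$ satisfies (E). It gives the pointwise variance $\nu V/g(x)$, every $L_r$ oracle property and the usual uniform rate at once. It requires no knowledge of the tails, and (3) remains convex.

## 4. When the squared loss is active

In the examples, $t_\alpha$ denotes the Student density with $\alpha$ degrees of freedom and $\phi$ the standard normal density.

**Example 4.1.** For normal errors $\Sigma_{0k}=\Sigma_{00}$, so $w^*=(1,0,\dots,0)$ and $\lambda>0$. By continuity, for every $q$ and every $\alpha>1$, the mixture $(1-\delta)\phi+\delta t_\alpha$ has $\lambda>0$ for all small $\delta>0$. It also satisfies (5).

**Example 4.2.** For $q=1$, $\lambda$ has the sign of $1-2f(0)E|\epsilon|$. We have $t_\alpha(0)\le\phi(0)<0.4$, and the Student mean absolute value is $2\alpha t_\alpha(0)/(\alpha-1)$. Hence $0.95\phi+0.05t_\alpha$ has $\lambda>0$ for all $\alpha\ge1.1$. For this family, with $p=1$ and $\gamma=1/5$, the theorems give the following.

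| Norm | Usual rate | Lost exactly for | Rate at $\alpha=2$ |
|---|---|---|---|
| $L_2$ | $n^{-2/5}$ | no $\alpha$ | $n^{-2/5}$ |
| $L_4$ | $n^{-2/5}$ | $20/11<\alpha<20/9$ | $n^{-7/20}/\log n$ |
| $L_\infty$ | $n^{-2/5}\sqrt{\log n}$ | $5/3<\alpha<5/2$ | $n^{-3/10}/\log n$ |

**Example 4.3.** For $f=t_\alpha$ with $\alpha>1$,
$$2f(0)E|\epsilon|=\frac2\pi\,\frac{\Gamma(\frac{\alpha+1}2)\Gamma(\frac{\alpha-1}2)}{\Gamma(\frac\alpha2)^2}.$$
This equals one at $\alpha=2$, and it decreases strictly because the digamma function is strictly concave. Take $p=q=1$ and $\gamma=1/5$. The unclipped estimator has the usual uniform rate for $\alpha<2$, including Cauchy errors. For $2<\alpha<5/2$ its uniform error has the larger order $n^{1/\alpha-4/5}$.

The next result describes the effect of $q$. Let $J=f\circ F^{-1}$, and let $J_q$ be the least concave majorant of the points $(0,0)$, $(1,0)$ and $(\tau_k,f_k)$, $1\le k\le q$. This is a finite version of the majorant used by Feng et al. (2024).

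**Proposition 4.1.** *Under (B), $\lambda=V_0\{1-\int_0^1J_q/J\}$. If $f$ is log-concave, then $\lambda\ge0$ for all $q$. Otherwise $\lambda<0$ for all large $q$.*

For a given heavy-tailed law, enough quantiles therefore switch the squared loss off. By Example 4.1, no fixed number does so for all such laws.

## 5. Conclusion

Under (A)–(F), variance-minimising weights control the squared loss at a point and in $L_2$, whatever the tails. In stronger norms an active squared loss fails on a window of tail indices around two. Clipping about one residual per bandwidth, or $\log n$ per bandwidth for the uniform norm, is exactly what is needed to repair it. We have not treated boundary points, estimated bandwidths, growing $q$, or the local weights used for heteroscedastic errors.

## Appendix

Throughout, $c$ and $C$ denote positive constants. Statements about random quantities are understood to hold with probability tending to one. Three lemmas are needed.

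**Lemma A.1.** *We have $\hat w\to w^*$ in probability.*

*(a) If $E\epsilon^2<\infty$, then $w_0^*>0$ if and only if $\lambda>0$.*

*(b) If $E\epsilon^2=\infty$, then $\hat w_0\sigma_n\to0$ and $\hat w_0\sigma_n^2\to\max(\lambda,0)$ in probability.*

*(c) If $\lambda<0$, then $P(\hat w_0=0)\to1$.*

*Proof.* By (F), $|\tilde\Sigma_{00}^{1/2}-\sigma_n|\le D_n$ and $\tilde\xi_k\to\xi_k$. Also
$$|\tilde\epsilon_i1(\tilde\epsilon_i\le\tilde\xi_k)-\epsilon_i1(\epsilon_i\le\xi_k)|\le D_n+|\epsilon_i|\,1(|\epsilon_i-\xi_k|\le D_n+|\tilde\xi_k-\xi_k|).$$
The law of large numbers therefore gives $\tilde\Sigma_{0k}\to\Sigma_{0k}$, even when the limit is infinite.

If $E\epsilon^2<\infty$, then $\tilde\Sigma$ converges to the positive definite matrix $\Sigma$, so $\hat w\to w^*$. The derivative of $w^{\mathrm T}\Sigma w$ at $v$ in the direction of $(1,0,\dots,0)$ is $-2\lambda$. Convexity then gives (a).

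Suppose that $E\epsilon^2=\infty$, so that $\sigma_n\to\infty$. For every $M$,
$$n^{-1}\sum_i|\epsilon_i|\le M+\sigma_n\big(n^{-1}\#\{i:|\epsilon_i|>M\}\big)^{1/2}.$$
Hence $\tilde\Sigma_{0k}=o_p(\sigma_n)$. Since the quantile block of $\Sigma$ is positive definite, uniformly in $w$,
$$w^{\mathrm T}\tilde\Sigma w=(1+o_p(1))\Big\{w_0^2\sigma_n^2+\sum_{k,l\ge1}w_kw_l\Sigma_{kl}\Big\}.$$
Comparison with $v$ gives $\hat w_0^2\sigma_n^2+(1-\hat w_0)^2V_0\le V_0+o_p(1)$. It follows in turn that $\hat w_0\to0$, $\hat w_0\sigma_n\to0$, $\hat w\to v$ and $\hat w^{\mathrm T}\tilde\Sigma\hat w\to V_0$.

In all cases, the first-order condition for the coordinate $w_0$ reads
$$\hat w_0\tilde\Sigma_{00}=\Big(\hat w^{\mathrm T}\tilde\Sigma\hat w-\sum_{k\ge1}\hat w_k\tilde\Sigma_{0k}\Big)_+ .$$
Whenever $w^*=v$, the bracket tends to $\lambda$. This proves (b) and (c). ∎

Following Efron (1969), we condition on $\mathcal A=\sigma(|\epsilon_1|,\dots,|\epsilon_n|)$, and write $E'$ for the conditional expectation. Given $\mathcal A$, the signs of the errors are independent, fair, and independent of the $X_i$.

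**Lemma A.2.** *Let $a_i\ge0$ be $\mathcal A$-measurable, and let $H$ be Lipschitz and vanish outside $[-1,1]$. Put*
$$U_H(x)=\sum_iH(u_i)\operatorname{sgn}(\epsilon_i)a_i,\qquad \kappa^2=h\sum_ia_i^2,\qquad A=h\sum_ia_i^r .$$
*Then, for all $x\in I$, $r>2$ and $\delta>0$:*

*(a) $E'U_H(x)^2\le C\kappa^2$;*

*(b) $E'\big||U_H(x)|^r-\sum_i|H(u_i)|^ra_i^r\big|\le\delta A+C_\delta\kappa^r$;*

*(c) $\|U_H\|_\infty=O_p(\kappa\sqrt{\log n}+\max_ia_i\log n)$.*

*Proof.* The summands $\zeta_i$ of $U_H(x)$ are conditionally independent and symmetric. They satisfy $\sum E'\zeta_i^2\le C\kappa^2$, which gives (a), and $\sum E'|\zeta_i|^r\le CA$.

For (b), put $Q=\sum\zeta_i^2$. Rosenthal's inequality gives $E'Q^{r/2}\le C(A+\kappa^r)$. Let $\zeta_j$ be a summand of largest modulus, and put $Q_-=Q-\zeta_j^2$. Since $Q_-\le Q-\zeta_i^2$ for every $i$,
$$Q_-^{r/2}\le\sum_i\zeta_i^2(Q-\zeta_i^2)^{r/2-1}.$$
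The two factors in each term are independent. By the inequalities of Jensen and Young, for any $\delta'>0$,
$$E'Q_-^{r/2}\le C\kappa^2(A+\kappa^r)^{1-2/r}\le\delta'A+C_{\delta'}\kappa^r .$$
Khintchine's inequality, applied given the design as well, yields $E'|U_H-\zeta_j|^r\le CE'Q_-^{r/2}$. Finally,
$$0\le\sum_i|\zeta_i|^r-|\zeta_j|^r\le Q_-^{r/2},\qquad \big||U_H|^r-|\zeta_j|^r\big|\le\delta|\zeta_j|^r+C_\delta|U_H-\zeta_j|^r .$$
Choosing $\delta'$ after $\delta$, and relabelling constants, proves (b).

For (c), apply Bernstein's inequality on a grid of mesh $n^{-2}$. Between grid points, $U_H$ changes by at most $C\max_ia_i/N$. ∎

Now define
$$W_0=N^{-1/2}\sum_iK(u_i)z_ie_i,\qquad W_k=N^{-1/2}\sum_iK(u_i)z_i\psi_k(\epsilon_i)\quad(k\ge1),$$
and put $W=\sum_{k\ge0}\hat w_kW_k$ and $\Omega=1+\sum_{k\ge0}\hat w_k|W_k|$.

**Lemma A.3.** *For any minimiser of (3), with an $o_p(1)$ that is uniform in $x\in I$,*
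$$\sqrt N\{\hat m(x)-m(x)\}=B(x)+[S^{-1}W(x)]_1/g(x)+o_p(1)\,\Omega(x).$$

*Proof.* **Preliminary bounds.** By Bernstein's inequality on a grid, $\|W_k\|_\infty=O_p(\sqrt{\log n})$ for $k\ge1$. Lemma A.2(c) and $\hat w_0\sigma_n=O_p(1)$ give $\hat w_0\|W_0\|_\infty=O_p(h^{-1/2}\log n)$. Hence
$$N^{-1/2}\|\Omega\|_\infty=o_p(1/\log n). \tag{A1}$$

Put $d_i=Y_i^\circ-m(X_i)-e_i$. Since $|\tilde T-T|\le D_n$, we have $|d_i|\le3D_n$. Moreover, $d_i=0$ unless $|\epsilon_i|>T$ or $|\tilde\epsilon_i|>\tilde T$. Thus $\sum|d_i|\le6\ell D_n=o_p(\sqrt N)$.

**Expansion of the scores.** Subtract from $\theta_k$ the vector
$$(m(x)+\xi_k,\ hm'(x),\dots,h^pm^{(p)}(x)/p!),$$
where $\xi_0=0$, and write the result as $\theta_k=(t_k,s)$. For $|u_i|\le1$, the Taylor remainder of $m(X_i)$ is
$$R_i=h^{p+1}\{m^{(p+1)}(x)u_i^{p+1}/(p+1)!+o(1)\}=O(N^{-1/2}).$$
Put $\mu=h^{p+1}m^{(p+1)}(x)\int u^{p+1}zK/(p+1)!$. The negative gradients of the unweighted losses, divided by $N$, are
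$$\Psi_0(\theta)=\frac1N\sum_iK(u_i)z_i(e_i+d_i+R_i-z_i^{\mathrm T}\theta),$$
$$\Psi_k(\theta)=\frac1{N\tilde f_k}\sum_iK(u_i)z_i\{\tau_k-1(\epsilon_i\le\xi_k+z_i^{\mathrm T}\theta-R_i)\}.$$
Almost surely, no polynomial of degree $p$ passes through more than $p+1$ observations. So every negative subgradient is within $C/N$ of $\Psi_k$.

We claim that
$$\Psi_k(\theta)=N^{-1/2}W_k+g(x)(\mu-S\theta)+o_p(1)\{|\theta|+N^{-1/2}(1+|W_k|)\}. \tag{A2}$$
This holds uniformly in $x$, for all $\theta$ if $k=0$, and for $|\theta|\le(\log n)^{-1/2}$ if $k\ge1$.

For $k=0$, the claim follows from the bound on $\sum|d_i|$ and the uniform convergence of $N^{-1}\sum K(u_i)u_i^j$. For $k\ge1$, put $y=|\theta|+N^{-1/2}$ and consider
$$N^{-1}\sum_iK(u_i)z_i\{1(\epsilon_i\le\xi_k+z_i^{\mathrm T}\theta-R_i)-1(\epsilon_i\le\xi_k)\}.$$
Its mean is $f_kg(x)(S\theta-\mu)+o(y)$ and its variance is $O(y/N)$. On a grid of mesh $n^{-5}$ in $(x,\theta)$, Bernstein's inequality bounds all deviations by $C\sqrt{y(\log n)/N}=o(y)$.

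Between grid points, the relevant thresholds move by at most $n^{-4}$. By a binomial tail bound, at no grid point are more than $\log n$ errors that close to their thresholds. The additional error is therefore $O((\log n)/N)=o(y)$. This proves (A2).

**Profiling out the intercepts.** Let $|s|\le1/\log n$, and let $t_k$ minimise the $k$th loss given $s$. For $k\ge1$, the first coordinate of $\Psi_k(t,s)$ is nonincreasing in $t$. Applying (A2) at $t=\pm\frac12(\log n)^{-1/2}$ shows that $t_k$ lies between these two values. For every $k\ge0$, the first coordinate of (A2) now gives
$$|t_k|\le C\{|s|+N^{-1/2}(1+|W_k|)\}.$$

Minimising (3), divided by $N$, over the intercepts leaves a convex function of $s$. Each of its subgradients has the form $\zeta=\sum_k\hat w_k\zeta_k$, where $(0,\zeta_k)$ is a subgradient of the $k$th loss at $(t_k,s)$. Put $\bar\theta=\sum_k\hat w_k\theta_k$, so that $|\bar\theta|\ge|s|$. Summing (A2) gives
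$$(0,\zeta)=g(x)(S\bar\theta-\mu)-N^{-1/2}W+o_p(1)\{|\bar\theta|+N^{-1/2}\Omega\}. \tag{A3}$$
Taking the inner product with $\bar\theta$ yields
$$s^{\mathrm T}\zeta\ge c|\bar\theta|^2-C|\bar\theta|N^{-1/2}\Omega .$$
By (A1), this is positive on the sphere $|s|=1/\log n$. By convexity, every minimiser lies inside that sphere.

At a minimiser we may take $\zeta=0$. Then $|\bar\theta|\le CN^{-1/2}\Omega$, and (A3) can be solved for $\bar\theta$. Since $\sum\hat w_k\xi_k=0$, the first coordinate of $\bar\theta$ is $\hat m(x)-m(x)$. ∎

**Proof of Theorem 3.1.** **Separating the large errors.** If $E\epsilon^2=\infty$, set $M_n=0$. Otherwise choose $M_n\to\infty$ with $M_n\le\log n$ and $P(T>M_n)\to1$. This is possible because $f>0$ and $\ell/n\to0$. Define
$$\psi_{0n}(t)=t1(|t|\le M_n),\qquad a_i=N^{-1/2}|e_i|1(|\epsilon_i|>M_n).$$
Then $e_i=\psi_{0n}(\epsilon_i)+\sqrt N\operatorname{sgn}(\epsilon_i)a_i$. We use Lemma A.2 with these $a_i$. We have
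$$\hat w_0\kappa\xrightarrow{p}0,\qquad \hat w_0^rA=A_n+o(1)\quad(r>2). \tag{A4}$$
The first relation follows from Lemma A.1(b) if the variance is infinite, and from $E\kappa^2\le E\epsilon^21(|\epsilon|>M_n)\to0$ otherwise. The second holds because $N^{1-r/2}M_n^r\to0$.

Let $\psi^*=w_0^*\psi_{0n}+\sum_{k\ge1}w_k^*\psi_k$, whose variance tends to $V$. Put
$$G(x)=B(x)+\frac1{g(x)\sqrt N}\sum_iK_*(u_i)\psi^*(\epsilon_i),\qquad \Pi(x)=\frac{\hat w_0U_{K_*}(x)}{g(x)} .$$
Lemmas A.1 and A.3 give
$$\sqrt N(\hat m-m)=G+\Pi+o_p(1)\Big\{\Omega^\circ+\hat w_0\sum_H|U_H|\Big\}. \tag{A5}$$
Here $H$ runs through the functions $u^jK(u)$, $0\le j\le p$. The term $\Omega^\circ$ is one plus the sum of the moduli of $N^{-1/2}\sum_iH(u_i)\psi(\epsilon_i)$, over these $H$ and $\psi\in\{\psi_{0n},\psi_1,\dots,\psi_q\}$.

These last sums are centred, with bounded variance and summands of order at most $(\log n)/\sqrt N$. By the inequalities of Rosenthal and Bernstein, every moment of $G(x)$ and $\Omega^\circ(x)$ is bounded uniformly in $x$, and
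$$\|G\|_\infty+\|\Omega^\circ\|_\infty=O_p(\sqrt{\log n}). \tag{A6}$$
By Lindeberg's theorem, $G(x)$ has the normal limit in (a). For $x\ne x'$, the limits of $G(x)$ and $G(x')$ are jointly normal and independent. Uniform integrability and bounded convergence show that $\int_I|G|^r$ has mean tending to $C_r$ and variance tending to zero.

**Parts (a) and (c).** By Lemma A.2(a) and (A4), $\hat w_0U_H$ is $o_p(1)$ at each point and in $L_2(I)$. With (A5), this proves (a). Part (c) follows from Lemma A.1(c), (A5) and (A6).

**Part (b).** Apply Markov's inequality given $\mathcal A$ to Lemma A.2(b), with the infimum over $\delta$ on its right-hand side. By (A4),
$$\hat w_0^r\int_I\Big||U_H|^r-\sum_i|H(u_i)|^ra_i^r\Big|\,dx=o_p(1+A_n).$$
In particular, the last term of (A5) has $L_r$ norm $o_p(1+A_n^{1/r})$. Also
$$\|\Pi\|_r^r=\hat w_0^rh\sum_ia_i^r\chi_h(X_i)+o_p(1+A_n),\qquad \chi_h(y)=\int|K_*(u)|^r\,\frac{1(y-hu\in I)}{g(y-hu)^r}\,du .$$
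The functions $\chi_h$ converge boundedly, almost everywhere, to $\|K_*\|_r^r1_I/g^r$. Replacing $\chi_h$ by this limit changes $h\sum a_i^r\chi_h(X_i)$ by a term whose conditional absolute mean is $o(A)$. Hence $\|\Pi\|_r^r$ equals the spike term of (4), up to $o_p(1+A_n)$.

It remains to separate $G$ from $\Pi$, which we do in the manner of Brezis and Lieb (1983). The set $\mathcal E=\{x:|\Pi(x)|>\|\Pi\|_2^{1/2}\}$ has measure at most $\|\Pi\|_2=o_p(1)$. Therefore
$$\|G1_{\mathcal E}\|_r\le\|G\|_{2r}|\mathcal E|^{1/(2r)}=o_p(1),\qquad \|\Pi1_{\mathcal E^c}\|_r=o_p(1).$$
The functions $G1_{\mathcal E^c}$ and $\Pi1_{\mathcal E}$ have disjoint supports. It follows that
$$\|G+\Pi\|_r=(\|G\|_r^r+\|\Pi\|_r^r)^{1/r}+o_p(1),$$
which proves (4). Finally, $A\le h^{1-r/2}\kappa^r$, so (A4) gives $A_n=o_p(h^{1-r/2})$ and the last assertion of (b). ∎

**Proof of Corollary 3.1.** By Lemma A.1, $A_n/A_n'$ tends in probability to a positive constant. Sufficiency follows from (4).

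For necessity, let $\pi=P(X\in I)$. The ratio $\sum_{X_i\in I}|e_i|^r/\sum_i|e_i|^r$ lies in $[0,1]$ and has mean $\pi$ given $\mathcal A$. It is therefore at least $\pi/2$ with conditional probability at least $\pi/2$. Since $A_n'$ is $\mathcal A$-measurable, (4) gives, for every $y>0$,
$$P\big(N^{r/2}\|\hat m-m\|_r^r\ge C_r+cy\big)\ge\tfrac\pi2P(A_n'\ge y)-o(1), \tag{A7}$$
where $c$ does not depend on $y$. This proves necessity.

If the variance is finite and $\ell=0$, the criterion reads $\sum|\epsilon_i|^r=o_p(n^{r/\alpha_+})$, and $\alpha_+<r$. Considering the largest term shows that the tail condition is necessary. Conversely, under that condition,
$$nP(|\epsilon|>n^{1/\alpha_+})\to0,\qquad nE|\epsilon|^r1(|\epsilon|\le n^{1/\alpha_+})=o(n^{r/\alpha_+}),$$
and Markov's inequality gives the criterion. ∎

**Proof of Theorem 3.2.** We use the representation of LePage, Woodroofe, and Zinn (1981). The decreasing order statistics $|\epsilon|_{(j)}$ have the joint law of the upper quantiles of $|\epsilon|$ at the levels $\Gamma_j/\Gamma_{n+1}$. By (5) and dominated convergence,
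$$\big((c_0n)^{-1/\alpha}|\epsilon|_{(j)}\big)_{j\ge1}\xrightarrow{L}\big(\Gamma_j^{-1/\alpha}\big)_{j\ge1}$$
in the space of $s$-summable sequences, for every $s>\alpha$. The associated covariates are i.i.d. and independent of $\mathcal A$.

For $\alpha<2$ this gives $n\sigma_n^2/(c_0n)^{2/\alpha}\to\sum_j\Gamma_j^{-2/\alpha}$. For $\alpha=2$, truncation at $\sqrt{n\log n}$ and Chebyshev's inequality give $\sigma_n^2/(c_0\log n)\to1$. By Lemma A.1, in all three cases and jointly with the order statistics,
$$\frac{\hat w_0(c_0n)^{1/\alpha}h^{1/r}}{N\varrho_n}\xrightarrow{L}\Lambda. \tag{A8}$$

**Finite $r$.** If $\alpha>2$ and $\Delta<0$, then $\alpha>\alpha_+$ and Corollary 3.1 applies. In all other cases $\alpha<r$. Then (A8) shows that $A_n/(\sqrt N\varrho_n)^r$ has a positive, finite limit in law. It also shows that the spike term in (4), divided by $(\sqrt N\varrho_n)^r$, converges to the $r$th power of the limit in (6). The assertions for finite $r$ follow.

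**The case $r=\infty$.** Let $\mathcal T$ index the $\lfloor n^{\gamma/3}\rfloor$ largest errors in modulus. By (5) and (A8),
$$\hat w_0\max_ia_i=O_p(\sqrt N\varrho_n),\qquad \hat w_0\max_{i\notin\mathcal T}a_i=O_p(n^{-\gamma/(3\alpha)}\sqrt N\varrho_n).$$
By Lemma A.2(c) and (A4), the indices outside $\mathcal T$ contribute $o_p(\sqrt{\log n}+\sqrt N\varrho_n)$ to $\hat w_0\|U_H\|_\infty$.

The probability that some window $[x-h,x+h]$, $x\in I$, contains two points indexed by $\mathcal T$ is $O(n^{2\gamma/3}h)\to0$. The indices in $\mathcal T$ therefore contribute at most $C\hat w_0\max_ia_i$. Now (A5) and (A6) give
$$\sqrt N\|\hat m-m\|_\infty=\hat w_0\max_{i\in\mathcal T}\Big\{a_i\sup_{x\in I}\frac{|K_*(u_i)|}{g(x)}\Big\}+O_p(\sqrt{\log n})+o_p(\sqrt N\varrho_n).$$
As a function of $X_i$, the supremum converges boundedly, almost everywhere, to $\|K_*\|_\infty1_I/g$. Both assertions now follow from (A8). ∎

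**Proof of Theorem 3.3.** **Sufficiency.** At least $\ell+1$ of the $a_i$ equal their maximum. Hence $\max_ia_i^2\le\kappa^2/(\ell h)$ and $A\le\kappa^r(\ell h)^{1-r/2}$. In case (a), (A4) gives $A_n\to0$, and (4) applies. In case (b), Lemma A.2(c) gives $\hat w_0\|U_H\|_\infty=o_p(\sqrt{\log n})$, and (A5) and (A6) apply.

**Necessity: the error law.** In case (a), put $k=\ell+\lceil h^{-1/2}\rceil$ and $y=kh$. In case (b), put $k=\ell+\lceil1/h\rceil$ and $y=kh/\log n$. If the stated condition fails, then $y\to0$ along a subsequence.

Choose $n_1<n_2<\cdots$ from this subsequence. With $k$ evaluated at $n_j$, set
$$\pi_j=2k/n_j,\qquad t_j=(\delta2^{-j}n_j/k)^{1/2}.$$
Let the $n_j$ grow so fast that

- $t_j\ge\max\{1,(\log n_j)^2\}$ and $t_{j-1}\le\log n_j$;
- $n_j\sum_{j'>j}\pi_{j'}\to0$;
- $y\le2^{-j^2}$ at $n=n_j$.

Let $\epsilon=Z+\Theta$, where $Z$ is standard normal. The independent variable $\Theta$ equals each of $\pm t_j$ with probability $\pi_j/2$, and is zero otherwise. Then (B) holds, $E\Theta^2=2\delta$, and $P(\Theta\ne0)\le2\delta$. As $\delta\to0$, $\Sigma$ tends to its value for normal errors, uniformly over these constructions. We may therefore fix $\delta$ in advance so that $w_0^*>0$.

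From now on take $n=n_j$, and let $\mathcal T=\{i:|\epsilon_i|>t_j/2\}$. With probability tending to one, $k\le|\mathcal T|\le3k$, the errors in $\mathcal T$ are at most $2t_j$ in modulus, and all others are at most $2\log n$. Since $k>\ell$, we have $T>t_j/2$. Hence
$$a/2\le a_i\le2a\quad(i\in\mathcal T),\qquad a=\{\delta2^{-j}/(kh)\}^{1/2}.$$

**Necessity in (a).** We have $A_n'\ge chka^r=c(\delta2^{-j})^{r/2}y^{1-r/2}\to\infty$. By (A7), $\sqrt N\|\hat m-m\|_r$ is not tight.

**Necessity in (b).** Put $M=\log n/\log(1/y)$. Then $M\to\infty$, $M=o(\log n)$, and
$$\frac{aM}{\sqrt{\log n}}=\frac{(\delta2^{-j})^{1/2}}{\sqrt y\,\log(1/y)}\to\infty .$$
Given $\mathcal A$, consider an interval near $I$ with length of order $h$. The number of points indexed by $\mathcal T$ that fall in it is binomial, with mean of order $y\log n$. For a binomial variable with parameters $(k',\pi')$, $\pi'\le1/2$, and an integer $1\le b\le k'$, the probability of being at least $b$ lies between $(k'\pi'/b)^be^{-2k'\pi'}$ and $(ek'\pi'/b)^b$. So, for fixed $\beta>0$, the count is at least $\beta M$ with probability $n^{-\beta+o(1)}$.

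Take $\beta=1$ and a union bound over $O(1/h)$ intervals. No window then contains more than $CM$ of these points. The indices outside $\mathcal T$ contribute $O_p(\sqrt{\log n})$ by Lemma A.2(c). Therefore $\|U_H\|_\infty=O_p(aM)$ for each $H$.

Next take $\beta=\gamma/2$. Choose of order $1/h$ disjoint windows centred in $I$. In each, choose a subinterval with length of order $h$ on which $K_*(u)\ge c$. The events that these subintervals contain at least $\beta M$ of the points are negatively correlated, because the counts are multinomial. By Chebyshev's inequality, at least $n^{\gamma/3}$ of the events occur.

Now condition on the design too, and select $\lceil\beta M\rceil$ of the points in each such subinterval. With probability at least $2^{-\beta M-2}=n^{-o(1)}$, the selected errors are all positive and the other terms of $U_{K_*}$ at the window's centre have a nonnegative sum. These events are independent across windows, so one of them occurs with probability tending to one. Thus $\|U_{K_*}\|_\infty\ge caM$.

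Since $\hat w_0\to w_0^*>0$, (A5) and (A6) yield $\sqrt N\|\hat m-m\|_\infty\ge caM$ with a smaller constant $c$. The usual uniform rate therefore fails. ∎

**Proof of Proposition 4.1.** Put
$$\Phi(u)=\sum_{k\ge1}v_k(u\wedge\tau_k-u\tau_k)/f_k .$$
This function is concave and piecewise linear, vanishes at $0$ and $1$, and has kinks exactly at those $\tau_k$ with $v_k>0$. By symmetry and convexity, $v$ also minimises the variance over all probability vectors with $w_0=0$. The first-order conditions state that $\Phi(\tau_k)\ge V_0f_k$, with equality when $v_k>0$. Hence $\Phi=V_0J_q$.

Integration by parts gives $f_k\Sigma_{0k}=\int\{F(t)\wedge\tau_k-F(t)\tau_k\}\,dt$. It follows that
$$\sum_{k\ge1}v_k\Sigma_{0k}=\int\Phi(F(t))\,dt=V_0\int_0^1J_q/J,$$
which is the stated formula.

A positive continuous density is log-concave if and only if $J$ is concave (Bobkov 1996, Proposition A.1). In that case $J_q\le J$, so $\lambda\ge0$. Otherwise, continuity of $J$ shows that $\liminf_qJ_q$ dominates $J$ and all its chords. It therefore exceeds $J$ on some interval. Fatou's lemma gives $\liminf_q\int_0^1J_q/J>1$. ∎
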